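# Exchangeability, Optimality of SNML, and Jeffreys Prior: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In online prediction under logarithmic loss, the minimax strategy is normalized maximum likelihood (NML), which generally depends on the length of the game. Hedayati and Bartlett showed that, when both strategies are defined, its one-step version (SNML) equals NML iff SNML is exchangeable. For a maximal canonical exponential family of densities on $\mathbb R^d$, whose parameter space has nonempty interior, they showed that this also characterizes when NML is Bayesian, and that Jeffreys prior then gives the optimal strategy. We prove these results directly. For an open parameter space, the case treated by the original argument, the proof uses one Gaussian integral and a one-line tail bound. It needs no de Finetti theorem and no limit law for the maximum likelihood estimator. A separate argument shows that if the parameter space is not open, then all of the equivalent conditions fail.

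## 1 Introduction

A forecaster observes outcomes $x_1,x_2,\dots$ in a set $\mathcal X$ with a reference measure $\lambda$. Before round $t$ it announces a density $p(\cdot\mid x^{t-1})$, and it then pays $-\log p(x_t\mid x^{t-1})$. Here $x^n=(x_1,\dots,x_n)$ and $x_m^n=(x_m,\dots,x_n)$. The forecaster competes with constant experts $p_\theta$, $\theta\in\Theta$, who assign $p_\theta(x^n)=\prod_i p_\theta(x_i)$. We write
$$L(x^n)=\sup_{\theta\in\Theta}p_\theta(x^n).$$

**Definition 1 (Regret)** The regret of a strategy with joint density $p$ on the sequence $x^n$ is $\log\big(L(x^n)/p(x^n)\big)$.

NML minimizes the worst-case regret [Shtarkov, 1987], but it needs the horizon $n$. SNML and Bayesian strategies do not, and both are nearly optimal under suitable conditions [Kotłowski and Grünwald, 2011; Grünwald, 2007, chaps. 7, 8]. Hedayati and Bartlett [2012a] determined when they are exactly optimal. The difficult step is to show that, for an exponential family, an exchangeable SNML strategy is Bayesian with Jeffreys prior.

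The original proof obtains some prior from the de Finetti theorem of Diaconis and Freedman [1990], and then identifies it through an asymptotic expansion of its regret. Harremoës [2013] similarly combines a representation theorem with regret asymptotics. Hedayati and Bartlett [2012b, 2017] treat more general models by sending the horizon to infinity and using asymptotic normality of the maximum likelihood estimator. Bartlett et al. [2013] classify the one-dimensional exponential families with exchangeable SNML, and Harremoës [2018] relates the problem to exact saddlepoint approximations.

We keep the idea of sending the horizon to infinity, but compare $L$ with the Jeffreys mixture one sequence at a time. On a compact parameter set $K$, the comparison is the classical Laplace method [see Grünwald, 2007, chap. 8]. Outside $K$ we delete one observation:
$$\sup_{\theta\notin K}p_\theta(x^n)\le\Big(\sup_{\theta\notin K}p_\theta(x_t)\Big)\,L(x^{t-1},x_{t+1}^n).$$
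The first factor typically vanishes as $K$ grows, as in the consistency proof of Wald [1949]. When NML does not depend on the horizon, the integral of the second factor over the future is known exactly. This observation replaces both the representation theorem and asymptotic normality. No unknown prior has to be constructed or shown to have a smooth density, and Jeffreys posterior is proved to be proper along the way.

The proof of Hedayati and Bartlett [2012a] takes $\Theta$ to be open, although their statement does not require it. For open $\Theta$, our whole proof is Section 3 and Appendix A. Appendix B is a longer argument, needed only to cover the remaining families.

## 2 Definitions and Notations

Fix an initial sequence $x^{m-1}$, which is empty if $m=1$. Unless stated otherwise, every sequence $x^n$ extends it. Integrals over outcomes are with respect to $\lambda$.

**Definition 2 (Conditional Regret)** The conditional regret of $p$ on $x^n$ is $\log\big(L(x^n)/p(x_m^n\mid x^{m-1})\big)$.

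**Definition 3 (NML)** For $n\ge m$, let $Z_n=\int L(x^n)\,dx_m^n$ and
$$q(x^n)=p^{(n)}_{nml}(x_m^n\mid x^{m-1})=L(x^n)/Z_n .$$
We also set $Z_{m-1}=L(x^{m-1})$ and $q(x^{m-1})=1$.

NML has conditional regret $\log Z_n$ on every sequence. It is minimax optimal, because no probability density exceeds $q$ everywhere.

**Definition 4 (SNML)** The density $p_{snml}(x_m^n\mid x^{m-1})$ is the product, over $m\le t\le n$, of
$$p_{snml}(x_t\mid x^{t-1})=\frac{L(x^t)}{\int L(x^{t-1},x)\,dx}.$$

**Definition 5 (Bayesian)** For a possibly improper prior $\nu$, the Bayesian strategy is
$$p_\nu(x_m^n\mid x^{m-1})=\frac{\int p_\theta(x^n)\,d\nu(\theta)}{\int p_\theta(x^{m-1})\,d\nu(\theta)},$$
provided that the denominator is positive and finite.

As in the original paper, we assume that NML and SNML are *defined*, meaning that the normalizers in Definitions 3 and 4 are positive and finite. Identities between strategies are meant for every $n\ge m$ and every $x_m^n$. Since each $p_\theta$ integrates to one, $L(x^t)\le\int L(x^t,x)\,dx$. It follows that $0<L(x^t)<\infty$ and
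$$Z_{m-1}\le Z_m\le Z_{m+1}\le\cdots. \tag{1}$$

A *maximal canonical exponential family* has the form
$$p_\theta(x)=h(x)e^{\theta^\top x-A(\theta)},\qquad \Theta=\{\theta\in\mathbb R^d: A(\theta)<\infty\}.$$
Here $A(\theta)=\log\int h(x)e^{\theta^\top x}dx$, the carrier $h$ is a nonnegative, finite, locally integrable Borel function on $\mathbb R^d$, $\lambda$ is Lebesgue measure, and $\mathcal X=\{h>0\}$. For Jeffreys prior to have a meaning, the interior $\Theta^\circ$ must be nonempty, and we assume this.

Let $C$ be the interior of the convex hull of the support of $h(x)\,dx$. The boundary of a convex set is null, so almost every $x\in\mathcal X$ lies in $C$. Let $\varphi(\mu)=\sup_\theta(\theta^\top\mu-A(\theta))$. We use two textbook facts [Barndorff-Nielsen, 1978, chaps. 7–9].

- **(F1)** $A$ is lower semicontinuous on $\mathbb R^d$ and strictly convex on $\Theta$. On $\Theta^\circ$ it is smooth, its gradient is the mean of $p_\theta$, and its Hessian $I(\theta)$ is positive definite.
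- **(F2)** $C$ is the interior of $\{\varphi<\infty\}$. For $\mu\in C$ and real $r$, the set $\{\theta:\theta^\top\mu-A(\theta)\ge r\}$ is a compact subset of $\Theta$.

Jeffreys prior has density $J(\theta)=\sqrt{\det I(\theta)}$ on $\Theta^\circ$. We write
$$B_K(x^n)=\int_Kp_\theta(x^n)J(\theta)\,d\theta,\qquad B=B_{\Theta^\circ},\qquad \gamma_n=\Big(\frac n{2\pi}\Big)^{d/2}.$$

## 3 Main Results

We begin with the characterization for arbitrary experts, then prove a Laplace estimate, and then state the theorem for exponential families.

A strategy is *exchangeable* if $p(x_m^n\mid x^{m-1})$ is a symmetric function of $x_m,\dots,x_n$ for each $n$. NML is *horizon-independent* if
$$\int q(x^t,x)\,dx=q(x^t)\qquad\text{for all }t\ge m-1\text{ and all }x^t. \tag{2}$$

The first result is Theorem 3.1 of Hedayati and Bartlett [2012a], with (2) added. The proof is their equalizer argument in condensed form.

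**Theorem 3.1** *For any class of constant experts for which SNML and NML are defined, the following are equivalent: SNML is exchangeable; SNML equals NML, and so is minimax optimal; NML is horizon-independent.*

**Proof** The ratio $L(x^n)/p_{snml}(x_m^n\mid x^{m-1})$ does not depend on $x_n$, because $L(x^n)$ cancels against the last SNML factor. If SNML is exchangeable, the ratio is also symmetric in $x_m,\dots,x_n$, so it depends on none of them. Normalization then gives SNML $=$ NML. Conversely, NML is exchangeable because $L$ is symmetric.

If SNML $=$ NML, then (2) holds, since each SNML factor integrates to one. If (2) holds, the factor at time $t$ is $q(x^t)/q(x^{t-1})$, and the product telescopes to $q(x^n)$. ∎

The next theorem involves two notions of Diaconis and Freedman [1990]. Put $k=n-m+1$ and $s=x_m+\dots+x_n$, and let $h^{(k)}$ be the $k$-fold convolution of $h$.

**Definition 6 (sum-compatible)** A strategy is sum-compatible with respect to $h$ if, for each $k$, it gives probability one to the event $0<h^{(k)}(s)<\infty$.

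**Definition 7 (sum-exchangeable)** A strategy is sum-exchangeable with respect to $h$ if, for each $k$ and $s$, its conditional density given the sum is $\prod_{i=m}^nh(x_i)/h^{(k)}(s)$. As an identity for the joint density, this says that $p(x_m^n\mid x^{m-1})=g_k(s)\prod_{i=m}^nh(x_i)$ for some function $g_k$.

**Lemma 3.2** *Consider an exponential family as in Section 2. Let $K,K'\subset\Theta^\circ$ be compact convex sets, with $K$ nonempty and contained in the interior of $K'$. There are numbers $\delta_n\to0$ such that, for every $x^n\in\mathcal X^n$,*

1. $\gamma_nB_K(x^n)\le(1+\delta_n)L(x^n)$;
2. $L(x^n)\le(1+\delta_n)\gamma_nB_{K'}(x^n)$ *if the supremum $L(x^n)$ is attained in $K$.*

**Proof** Let $\eta$ maximize the likelihood over $K$, let $\bar x$ be the sample mean, and put $D(\eta,\theta)=A(\theta)-A(\eta)-(\theta-\eta)^\top\nabla A(\eta)$. Then
$$p_\theta(x^n)=p_\eta(x^n)\;e^{n(\theta-\eta)^\top(\bar x-\nabla A(\eta))}\;e^{-nD(\eta,\theta)} .$$
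The vector $n(\bar x-\nabla A(\eta))$ is the gradient of the log likelihood at $\eta$. So the middle factor is at most $1$ on the convex set $K$, and it is identically $1$ if $\eta$ is a global maximizer. Both claims therefore follow if
$$\gamma_n\int_{K'}e^{-nD(\eta,\theta)}J(\theta)\,d\theta\to1\qquad\text{uniformly in }\eta\in K.$$

By compactness, it suffices to check this along points $\eta_n\to\eta$ in $K$. Substitute $\theta=\eta_n+u/\sqrt n$. On $K'$, $J$ is bounded and the eigenvalues of $I$ are at least some $c>0$. By Taylor's theorem, the new integrand is at most a constant times $e^{-c|u|^2/2}$, and it converges pointwise to the Gaussian density $(2\pi)^{-d/2}J(\eta)e^{-u^\top I(\eta)u/2}$. Dominated convergence finishes the proof. ∎

**Theorem 3.3** [Hedayati and Bartlett, 2012a] *Let the experts form a maximal canonical exponential family of Lebesgue densities on $\mathbb R^d$, with $\Theta^\circ\neq\emptyset$, for which SNML and NML are defined. Then the following are equivalent.*

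- *(a) SNML is exchangeable.*
- *(b) SNML $=$ NML.*
- *(c) SNML is sum-exchangeable and sum-compatible with respect to $h$.*
- *(d) SNML $=$ Bayesian with Jeffreys prior.*
- *(e) NML $=$ Bayesian with some prior, the same for all horizons.*
- *(f) NML $=$ Bayesian with Jeffreys prior.*

**Proof** See Appendix A.

## 4 Examples

**Exponential Distribution** Take $p_\theta(x)=|\theta|e^{\theta x}$ for $x>0$ and $\theta<0$, and condition on $x_1$. With $s_n=x_1+\dots+x_n$,
$$L(x^n)=\Big(\frac{n}{e\,s_n}\Big)^n,\qquad Z_n=\frac{(n/e)^n}{(n-1)!\,x_1},\qquad q(x^n)=\frac{(n-1)!\,x_1}{s_n^n}.$$
One integration verifies (2). Here $J(\theta)=1/|\theta|$ and $B(x^n)=(n-1)!/s_n^n$, so $q(x^n)=B(x^n)/B(x_1)$, as the theorem predicts. The proof in Appendix A produces the factor $1/B(x_1)=x_1$ as $\limsup_n\gamma_n/Z_n$, which agrees with Stirling's formula.

**Inverse Gaussian Distribution** Take $h(x)=(2\pi x^3)^{-1/2}e^{-1/(2x)}$ for $x>0$. Then $A(\theta)=-\sqrt{-2\theta}$ and $\Theta=(-\infty,0]$. Since $L(x^n)=e^{n^2/(2s_n)}\prod_ih(x_i)$ and $s_n\ge x_1$, both strategies are defined given $x_1$. So the hypotheses of Theorem 3.3 do not make $\Theta$ open. By Appendix B, all six conditions fail for this family, in agreement with Bartlett et al. [2013].

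## Appendix A: Proof of Theorem 3.3

We prove (a) ⇔ (b), then (b) ⇒ (c) ⇒ (a), then (d) ⇒ (a) and (f) ⇒ (e) ⇒ (b), and finally (b) ⇒ (d), (f).

**(a) ⇔ (b):** This is Theorem 3.1.

**(b) ⇒ (c):** We have $q(x^n)=g_k(s)\prod_{i=m}^nh(x_i)$, where
$$g_k(s)=Z_n^{-1}\sup_\theta p_\theta(x^{m-1})e^{\theta^\top s-kA(\theta)}$$
is positive and finite at every sum of $k$ outcomes. The sum has density $g_kh^{(k)}$. A density is almost surely positive and finite at a point drawn from it, so the same is true of $h^{(k)}(s)$.

**(c) ⇒ (a) and (d) ⇒ (a):** The joint densities in Definitions 7 and 5 are symmetric.

**(f) ⇒ (e) ⇒ (b):** The first implication is immediate. A Bayesian strategy satisfies (2) by Tonelli's theorem, so Theorem 3.1 gives the second.

**(b) ⇒ (d), (f):** We may take $\Theta$ to be open, since Proposition B.1 shows that (b) fails otherwise. Fix $x^t$ with $t\ge m$ and $x_t\in C$. Let $K,K'$ be as in Lemma 3.2, with $K$ of nonempty interior, and put
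$$\varepsilon_K=\sup_{\theta\in\Theta\setminus K}p_\theta(x_t).$$
Let $x^n$ extend $x^t$. Either $L(x^n)$ is attained in $K$, or it equals the supremum over $\Theta\setminus K$. Using Lemma 3.2(2) in the first case and factoring out $p_\theta(x_t)$ in the second, we get
$$L(x^n)\le(1+\delta_n)\gamma_nB_{K'}(x^n)+\varepsilon_K\,L(x^{t-1},x_{t+1}^n). \tag{3}$$

Integrate (3) and Lemma 3.2(1) over $x_{t+1}^n$. By (2), $L(x^n)$ integrates to $Z_nq(x^t)$. Likewise $L(x^{t-1},x_{t+1}^n)$ integrates to $Z_{n-1}q(x^{t-1})$, which is at most $Z_nq(x^{t-1})$ by (1). With $a_n=\gamma_n/Z_n$, this gives
$$\frac{a_nB_K(x^t)}{1+\delta_n}\le q(x^t)\le(1+\delta_n)\,a_nB_{K'}(x^t)+\varepsilon_K\,q(x^{t-1}).$$
The left inequality shows that $a=\limsup_n a_n$ is finite. Note that $a$ depends on neither $K$ nor $x_m^t$. Letting $n\to\infty$,
$$aB_K(x^t)\le q(x^t)\le aB_{K'}(x^t)+\varepsilon_K\,q(x^{t-1}). \tag{4}$$

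Now let $K$ run through compact convex sets that increase to $\Theta$, each inside the interior of the next, and take $K'$ to be the next set. By (F2), each set $\{\theta:p_\theta(x_t)\ge\varepsilon\}$ with $\varepsilon>0$ eventually lies in $K$. Hence $\varepsilon_K\to0$. Since $q(x^t)>0$, (4) forces $a>0$, and monotone convergence gives
$$q(x^t)=aB(x^t).$$

This holds for almost every $x_t$. Integrating over $x_t$ gives $q(x^{t-1})=aB(x^{t-1})$ for *every* $x^{t-1}$ and every $t\ge m$. The case $t=m$ says that $B(x^{m-1})=1/a$, so Jeffreys posterior is proper. Therefore $q(x^n)=B(x^n)/B(x^{m-1})$ for all $x^n$. This is (f), and together with (b) it gives (d). ∎

## Appendix B: Parameter Spaces That Are Not Open

**Proposition B.1** *Under the hypotheses of Theorem 3.3, if SNML $=$ NML then $\Theta$ is open.*

The proof uses only Section 2, Theorem 3.1 and Lemma 3.2. Identity (6) below, for sample means and Jeffreys prior, appears in Bartlett et al. [2013, Lemma 3]. Harremoës [2018, Corollary 5] states the related conclusion that the family is steep.

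**Proof** Set $p_\theta=0$ for $\theta\notin\Theta$. We use the following observation twice.

**(∗)** Suppose that $g:\mathbb R^d\to[0,\infty)$ has compact level sets $\{g\ge c\}$ for $c>0$, and that $w:\mathbb R^d\to[0,1]$ is upper semicontinuous. Then $\sup gw^j$ decreases to $\sup_{\{w=1\}}g$, where $\sup\emptyset=0$.

Indeed, for positive $c$ below the limit, the nested nonempty compact sets $\{gw^j\ge c\}$ have a common point, and there $w=1$ and $g\ge c$. By (F2), $g(\theta)=p_\theta(y)$ satisfies the hypothesis for almost every $y\in\mathcal X^k$.

*Step 1: $Z_n$ grows subexponentially.* Fix any $x^m$ and let $w(\theta)=p_\theta(x^m)/L(x^m)$. Applying (2) $k$ times to the sequence made of $j$ copies of $x^m$ gives
$$Z_{jm+k}/Z_{jm}=\int_{\mathcal X^k}\sup_\theta p_\theta(y)w(\theta)^j\,dy .$$
By strict convexity of $A$, $w=1$ at no more than one point. By (∗) and dominated convergence, the integral has limit at most $1$. With (1), this gives
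$$Z_{jm+k}/Z_{jm}\to1\quad\text{as }j\to\infty,\text{ for each }k. \tag{5}$$

*Step 2: NML is a mixture.* Since $L$ is finite, every sample mean lies in the closure of $C$. So it lies in $C$ almost surely, and then the maximum likelihood estimate $\hat\theta$ exists, is unique, and is continuous in the mean. Let $\rho_j$ be the law of $\hat\theta(x^{jm})$ under $q$. Pass to a subsequence along which $\rho_j$ converges weakly to some $\rho$ on the compact space $\mathbb R^d\cup\{\infty\}$.

For $y\in\mathcal X^k$, put $f_j(y)=\int p_\theta(y)\,d\rho_j$. Integrate $L(x^{jm})p_{\hat\theta(x^{jm})}(y)\le L(x^{jm},y)$ over $x_m^{jm}$. By the symmetry of $L$ and (2),
$$f_j(y)\le(Z_{jm+k}/Z_{jm})\,q(x^{m-1},y).$$
Both $f_j$ and $q(x^{m-1},\cdot)$ are probability densities, so (5) gives $f_j\to q(x^{m-1},\cdot)$ in $L^1$. For almost every $y$, the map $\theta\mapsto p_\theta(y)$, extended by $0$ at $\infty$, is upper semicontinuous. Hence, almost everywhere,
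$$q(x^{m-1},y)\le\limsup_jf_j(y)\le\int_\Theta p_\theta(y)\,d\rho .$$
The right side integrates to at most $1$, so equality holds almost everywhere. Put $d\nu=d\rho/p_\theta(x^{m-1})$ on $\Theta$ and cancel the carriers. For each $n\ge m$ and almost every $x_m^n$, the mean $\mu$ of $x^n$ satisfies
$$\int e^{n(\theta^\top\mu-A(\theta))}\,d\nu(\theta)=e^{n\varphi(\mu)}/Z_n. \tag{6}$$
Both sides are convex in $x_m^n$ and finite almost everywhere on $\mathcal X^{n-m+1}$, so they are continuous on $C^{n-m+1}$. Thus (6) holds whenever $x_m,\dots,x_n$ lie in $S$, the intersection of $C$ with the support of $h(x)\,dx$.

*Step 3: (6) holds throughout $C$.* The set $S$ has convex hull $C$ and positive Lebesgue measure. By Steinhaus's theorem, $S+S$ contains an open ball, with center $u$, say. Write a given $\mu\in C$ as $\beta u/2+(1-\beta)\mu'$, where $0<\beta<1$ and $\mu'$ is a convex combination of finitely many points of $S$.

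Fill $x_m^n$ with $\lfloor\beta n/2\rfloor$ pairs from $S$ that each sum to $u$. Fill the other places with the points making up $\mu'$, in their proportions up to rounding. The sum of $x^n$ is then $n\mu+O(1)$. For large $n$, we can remove the error by moving each pair's sum by $O(1/n)$ within the ball. So (6) holds at $\mu$ for all $n\ge n(\mu)$.

Equivalently, $w_\mu(\theta)=e^{\theta^\top\mu-A(\theta)-\varphi(\mu)}\in(0,1]$ satisfies $\int w_\mu^n\,d\nu=1/Z_n$ for $n\ge n(\mu)$. Two measures on $(0,1]$ with the same finite moments of all large orders are equal, by the Weierstrass approximation theorem. So the image of $\nu$ under $w_\mu$ does not depend on $\mu$. Hence there is a single $n_0$ such that (6) holds for all $\mu\in C$ and $n\ge n_0$.

*Step 4: $\Theta$ contains no boundary point.* Suppose that it contains one. Then there are $v\ne0$ and $b$ such that $v^\top\theta\le b$ on $\Theta$ and $F=\{\theta\in\Theta:v^\top\theta=b\}$ is nonempty. The convex set $F$ has dimension $d'<d$.

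Since $\varphi(\mu+jv)\le\varphi(\mu)+jb$, (F2) gives $C+jv\subset C$ for $j\ge0$. Replace $\mu$ by $\mu+jv$ in (6), divide by $e^{njb}$, and let $j\to\infty$. Dominated convergence and (∗), with $w=\min\{1,e^{n(v^\top\theta-b)}\}$, give
$$\int_Fe^{n(\theta^\top\mu-A(\theta))}\,d\nu=Z_n^{-1}\sup_{\theta\in F}e^{n(\theta^\top\mu-A(\theta))}. \tag{7}$$

Let $F^\circ$ be the relative interior of $F$, and let $P$ be the orthogonal projection onto the linear space parallel to $F$. On $F$, the experts form an exponential family with statistic $Px$. So $A|_F$ is smooth on $F^\circ$, with gradient $\mathbb E_\eta[Px]$ at $\eta$. This mean lies in $P(C)$, since that set is convex and contains $Px$ almost surely. Choose $\mu\in C$ with $P\mu=\mathbb E_\eta[Px]$. The supremum in (7) is then attained at $\eta$, and
$$\int_Fe^{-nD(\eta,\theta)}\,d\nu(\theta)=1/Z_n\qquad(\eta\in F^\circ,\ n\ge n_0), \tag{8}$$
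where $D$ is defined as in Lemma 3.2, using $A|_F$.

Integrating Lemma 3.2(1) over $x_m^n$ shows that $1/Z_n=O(n^{-d/2})$. Let $G\subset F^\circ$ be compact. Uniformly in $\eta\in G$, we have $D(\eta,\theta)=O(|\theta-\eta|^2)$ for $\theta\in F$ near $\eta$. By (8), each ball in $F$ of radius $n^{-1/2}$ centered in $G$ has $\nu$-measure $O(n^{-d/2})$. Since $O(n^{d'/2})$ such balls cover $G$, we get $\nu(G)=0$. Thus $\nu(F^\circ)=0$.

Finally, fix $\eta\in F^\circ$. By strict convexity, there is $\kappa>0$ with $D(\eta,\cdot)\ge\kappa$ on $F\setminus F^\circ$. Then (8) gives $1/Z_n\le e^{-(n-n_0)\kappa}/Z_{n_0}$. So $Z_n$ grows exponentially, which contradicts (5) with $k=m$. ∎
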